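# Curved Activations Make Rank Collapse Reversible in Graph Neural Networks of Constant Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** The node representations of a linear graph convolutional network (GCN) collapse to low rank, and the feature transformations cannot prevent it. We determine whether this limits the functions that a deep nonlinear GCN can represent. The answer depends on the activation. Consider tanh, GELU, SiLU, ELU, or any other activation that is smooth and non-polynomial on some interval. With $m$ input and $m'$ output features, a plain GCN of width $m+m'+5$ then uniformly approximates every GCN of any width. This holds on every finite family of connected undirected graphs with self-loops, and at arbitrarily large depth. Under a generic spectral condition, the same width suffices for every sum of Kronecker products built from polynomial filters, and for every continuous function that respects color refinement. For ReLU these statements fail. On explicit 4-regular graphs with $n$ nodes, approximating the identity takes width $2^{\Omega(n)}$ with ReLU at every depth, while width 7 suffices with GELU.

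## 1 Introduction

Roth and Liebig [1] traced over-smoothing and over-correlation to a common cause. A graph convolution is a single Kronecker product, so it damps the same graph frequencies in every channel, and the rank of the representation collapses. They proved this for linear networks and presented experiments in which nonlinear networks struggle to fit their targets. They concluded that a sum of Kronecker products (SKP) is needed.

This leaves open whether rank collapse limits what a deep *nonlinear* network can represent when its weights are unrestricted. The theory of deep narrow networks does not answer the question. Its constructions perform one small operation per layer and keep all other channels unchanged. A GCN cannot keep a channel unchanged, because each layer aggregates all of them. Any layers spent on undoing the smoothing cause further smoothing.

We show that curvature of the activation removes this obstacle. Our contributions are the following:

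- A polynomial operation that belongs at one layer can be reproduced from any sufficiently long block of other layers (Theorem 5.2). From this we deduce that $O(\log T)$ layers undo the smoothing of $T$ layers, uniformly over all inputs (Theorem 6.2).
- Our main result is that a single Kronecker product of width $m+m'+5$ approximates every GCN and, under a generic condition, every SKP of polynomial filters (Theorem 7.1, Corollary 7.2). The width does not depend on the graph. No skip connection, separate self-weight, normalization or node identifier is used.
- Curvature is necessary. Among piecewise smooth activations, exactly the piecewise linear ones need exponential width on an explicit family of graphs (Corollary 7.3).

## 2 Preliminaries

**Notation.** An *aggregation matrix* is a nonnegative primitive matrix $A\in\mathbb R^{n\times n}$ that is diagonalizable over $\mathbb R$ and has spectral radius one. On a connected undirected graph with self-loops, this covers the symmetric normalization, the mean, and the rescaled sum. We fix a finite family $\mathcal F$ of such matrices, possibly of different sizes. All constants, polynomials and weights below are chosen for all $A\in\mathcal F$ at once.

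Let $\Lambda$ be the set of nonzero eigenvalues that occur in $\mathcal F$. Let $\Pi_\lambda$ be the spectral projection of $A$, which is zero if $\lambda$ is not an eigenvalue of $A$. We put

$$A^j=\sum_{\lambda\in\Lambda}\lambda^j\,\Pi_\lambda\quad(j\in\mathbb Z),\qquad \Pi=A^0,\qquad V=\operatorname{range}(A).$$

Thus $\Pi$ projects onto $V$, and $\Pi=I$ if $A$ is invertible. Polynomials in $A$ keep their usual meaning. By the Perron–Frobenius theorem, $-1\notin\Lambda$ and $\Pi_1=v\pi^T$ with positive vectors $v,\pi$. We normalize them by $\pi^T\mathbf 1=1$.

The norm $\|\cdot\|$ is the largest absolute entry of a signal, and the induced norm of an operator. Note that $\sup_{j\ge0}\|A^j\|<\infty$. Scalar functions, quotients of vectors, and $\odot$ act entrywise.

**Graph neural networks.** For features $X\in[-1,1]^{n\times m}$, a GCN of depth $T$ computes

$$Z^{(1)}=AXW^{(0)}+\mathbf 1b^{(0)T},\qquad Z^{(l+1)}=A\,\phi(Z^{(l)})\,W^{(l)}+\mathbf 1b^{(l)T}. \tag{1}$$

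Its output is $Z^{(T)}\in\mathbb R^{n\times m'}$. Its width is the largest number of columns among $Z^{(1)},\dots,Z^{(T-1)}$.

An *SKP network* replaces each product $AHW$ by a finite sum $\sum_i p_i(A)HW_i$, where the polynomials $p_i$ may depend on the layer. It is *odd* if all $p_i$ are odd polynomials. Every GCN is an odd SKP network. Approximation is always uniform over $A\in\mathcal F$ and $X$.

**Activations.** We call $\phi$ *curved* if it is continuous and there is an open interval on which it is $C^\infty$ and not a polynomial. If every matrix in $\mathcal F$ is invertible, we only require "not affine" in place of "not a polynomial".

**Color refinement.** The color of node $i$ in round zero is its feature vector. Its color in the next round consists of its current color and, for each current color, the sum of $A_{ij}$ over the nodes $j$ of that color. A node-level function *respects color refinement* if it takes equal values at any two nodes, possibly of different inputs, whose colors agree in all rounds. Every SKP network has this property, by induction over its layers.

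## 3 Related Work

**Over-smoothing and rank collapse.** Oono and Suzuki [2] proved over-smoothing in ReLU networks under a bound on the singular values of the weights. The linear analysis of [1] needs no such bound and is developed further in [3]. Chen et al. [4] determine exact rates for linear networks with random weights. Zhang et al. [5] prove rank collapse in nonlinear networks with nonnegative weights. In the other direction, Epping et al. [6] find a phase without over-smoothing in infinitely wide random GCNs, and Roth et al. [7] prevent collapse by using several edge relations. We consider one relation, constant width and unrestricted weights, and we prescribe the entire output function.

**Width and expressivity.** Deep perceptrons are universal at a width close to their input and output dimensions [8, 9, 10]. Both ReLU and smooth activations achieve this, and ReLU perceptrons approximate products with logarithmic overhead [11]. For message passing of unrestricted width, Stone–Weierstrass arguments turn separation power into approximation [12, 13].

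Khalife and Basu [14] and Amir et al. [15] showed that the activation affects separation power. In particular, one channel with an analytic non-polynomial activation matches the Weisfeiler–Leman test on countable feature sets [15]. That result concerns distinguishing inputs, in networks with a separate self-term. Usami et al. [16] show that an invertible aggregation can increase the width required by a shallow ReLU readout.

**Borrowed techniques.** We use the register model of Kidger and Lyons [9] and the classical extraction of monomials by finite differences [17]. Computing with a register whose contents must be restored comes from Ben-Or and Cleve [18] and from catalytic computation [19, 20]. Section 4 combines the local linearity argument of [15] with the counting of linear pieces in [21].

## 4 Piecewise Linear Activations and Irreversible Smoothing

We first show that the obstacle is real. If a frequency decays faster than the network creates linear pieces, then for some inputs the network never detects it. All proofs are given in Appendix A.

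**Proposition 4.1** (A damped signal looks constant.) *Let $A\mathbf 1=\mathbf 1$ and $Au=\lambda u$ with $\|u\|=1$. Consider a GCN with $m=1$, width $d$, any depth $T$, and a continuous piecewise linear activation with at most $q$ kinks. Suppose that $\theta=(qd+1)|\lambda|<1$ and $0<s\le(1-\theta)/2$. Then there is $c\in[-\frac12,\frac12]$ such that every node $i$ has the same output on the input $c\mathbf 1+su$ as on the constant input $(c+s\lambda^Tu_i)\mathbf 1$.*

Very small eigenvalues occur even when the aggregation loses no information.

**Lemma 4.2** (Exponentially small eigenvalues.) *For $n=8k+8$ with $k\ge4$, there is a connected 4-regular graph $G_n$ on $n$ nodes such that $A_n=(\operatorname{Adj}(G_n)+I)/5$ is invertible and has an eigenvalue of modulus $O(1.4^{-n/8})$.*

The matrix $A_n$ is both the symmetric normalization and the mean aggregation of $G_n$ with self-loops. A universality theorem at constant width must therefore use a property that ReLU lacks.

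## 5 Understanding Nonlinear Graph Convolutions using Moving Frames

In Sections 5 and 6, $\phi$ is curved. We write the representation at layer $t$ as $A^tY$ with $Y\in V^r$, and call the $r$ columns of $Y$ *registers*. Aggregation leaves the registers unchanged, but the nonlinearity now depends on $t$. A *step at time $t$* is a map

$$Y\longmapsto YM+A^{-t}\phi(A^tYw+b\mathbf 1)\,\beta^T,\qquad M\in\mathbb R^{r\times r},\quad w,\beta\in\mathbb R^r,\quad b\in\mathbb R. \tag{2}$$

**Lemma 5.1** (Steps are layers.) *Start from $Y_1=\Pi XW$ and let $Y_T$ be the result of steps at times $1,\dots,T-1$. Then $X\mapsto A^TY_TW'+\mathbf 1b'^{\,T}$ is a uniform limit of GCNs of depth $T$ and width $r+2$.*

Here and below, $A^T$ denotes the $T$-th power of $A$. We never transpose an aggregation matrix.

A map on the registers has *cost at most $N$* if, for every starting time, it is a locally uniform limit of compositions of $N$ consecutive steps. Costs add under composition. Linear maps $Y\mapsto YM$ have cost one, which includes clearing a register, copying it, and doing nothing.

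### 5.1 Evaluating a Nonlinearity at Another Depth

For $j\in\mathbb Z$ and a continuous function $g$ of several variables, define

$$g_{[j]}(y_1,\dots,y_e)=A^{-j}g(A^jy_1,\dots,A^jy_e),\qquad Q_{j,s}(y)=A^{-j}(A^jy)^{\odot s}\quad(s\ge0).$$

These describe the effect on the registers of applying $g$, or the $s$-th power, at layer $j$.

**Theorem 5.2** (Every layer can be reproduced at every time.) *For distinct registers $a,c$ and all $j\in\mathbb Z$ and $\alpha\in\mathbb R$, the update $c\leftarrow c+\alpha Q_{j,s}(a)$ has cost at most $(s+1)^2|\Lambda|^{s+1}$. If $\phi$ is only assumed to be non-affine, this holds for $s\le2$.*

The maps $Q_{t,s}$ satisfy a linear recurrence in $t$, so a block of consecutive ones spans all of them. The bound depends on neither $j$ nor the accuracy.

### 5.2 Composing Operations in Constant Space

A *formula* is an expression built from variables by linear combinations and the maps $Q_{j,s}$. Its *shape* is what remains when the real coefficients and the indices $j$ are erased. For a polynomial $g$, the map $g_{[j]}$ is a formula whose shape does not depend on $j$.

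**Proposition 5.3** (One borrowed register suffices.) *Let $a,c$ be distinct registers, and let $f$ be a formula in the other registers. The update $c\leftarrow c+f$, which leaves $a$ and all remaining registers unchanged, has a finite cost bounded in terms of the shape of $f$.*

### 5.3 Formulas Can Imitate Aggregation

A formula never applies $A$ on its own, since each $A^j$ is paired with $A^{-j}$. Even powers of $A$ are nevertheless available. Let $\mathcal G$ be the space of formulas in $m$ variables, viewed as functions of pairs $(A,Y)$ with $Y\in V^m$. Let $\overline{\mathcal G}$ be its uniform closure on a given compact set of pairs.

**Proposition 5.4** (Closure under even filters.) *Let $q$ be a polynomial.*

1. *For every $f\in\mathcal G$ and every finite set $S$ of pairs, some formula agrees with $q(A^2)f$ on $S$.*
2. *The space $\overline{\mathcal G}$ is closed under $q(A^2)$, and under $g_{[j]}$ for all continuous $g$ and all $j$.*

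## 6 Reversing Rank Collapse

Section 5 lets us place a desired signal $z$ in a register. The network then outputs $A^Tz$, which is close to a multiple of $v$. To compensate, we must amplify some frequencies by a factor exponential in $T$, and errors are amplified as well. We overcome this with a rounding map that converges doubly exponentially.

**Lemma 6.1** (Rounding is faster than smoothing.) *For every finite $E\subset\mathbb R$ and $R_0>0$, there are a formula $C$ in one variable, $R\ge R_0$, and $\delta\in(0,\frac12]$ with the following properties. The map $C$ sends the ball $\{z\in V:\|z\|\le R\}$ into itself. If $z_*\in V$ has all its entries in $E$ and $z\in V$ satisfies $\|z-z_*\|\le\delta$, then*

$$\|C^k(z)-z_*\|\le2^{-2^k}\qquad\text{for all }k\ge0.$$

Rounding works only near finitely many points, and elsewhere its amplified result may be exponentially large. We use several rounding maps and suppress each one where it fails.

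**Theorem 6.2** (Logarithmically many layers undo the smoothing.) *Fix an integer $L\ge0$ and $R_0,\varepsilon>0$. For every sufficiently large $T\equiv L\pmod 2$, there is a map on five registers, of cost $O(\log T)$, that replaces the content $z$ of the first register by a vector $z'$ with*

$$\|A^Tz'-A^Lz\|\le\varepsilon\qquad\text{whenever }\|z\|\le R_0.$$

*The implied constant depends only on $\mathcal F$, $L$, $R_0$ and $\varepsilon$.*

Roth and Liebig [1] note that a linear network escapes collapse only for specially aligned inputs. Theorem 6.2 holds on an entire ball of inputs.

## 7 Replacing a Sum of Kronecker Products by a Single One

We can now state the main result.

**Theorem 7.1** (Constant width suffices.) *Let $\phi$ be curved. Let $F$ be an odd SKP network of depth $L$ with $m$ input and $m'$ output features, of any width and with any continuous activation. For every $\varepsilon>0$ and every sufficiently large $T\equiv L\pmod2$, there is a GCN $N$ with activation $\phi$, depth $T$ and width $m+m'+5$ such that*

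$$\|N(A,X)-F(A,X)\|\le\varepsilon\qquad\text{for all }A\in\mathcal F,\ X\in[-1,1]^{n\times m}.$$

The aggregation matrices may be singular. For example, $\mathcal F$ may contain the symmetric normalizations of all connected graphs with self-loops and at most $n$ nodes. Narrow GCNs, GCNs of arbitrary width, and odd SKP networks thus have the same closure.

Since $A^{-1}$ is an odd polynomial in $A$, the map $X\mapsto\Pi X=A^{-1}AX$ is an odd SKP network of depth two. An arbitrarily deep narrow GCN can therefore return the entire part of its input that survives the first aggregation.

If no two eigenvalues sum to zero, then every polynomial in $A$, including $I$, equals an odd one. In that case we can identify the closure.

**Corollary 7.2** (One Kronecker product is universal.) *Suppose that $\lambda+\lambda'\ne0$ for all eigenvalues $\lambda,\lambda'$ of matrices in $\mathcal F$, including $\lambda=\lambda'$. Then GCNs of width $m+m'+5$ with a curved activation approximate exactly the continuous functions that respect color refinement. These include all SKP networks with continuous activations. Any given accuracy is attained at every sufficiently large depth.*

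The condition holds whenever all eigenvalues are positive. On a fixed graph, it also holds for almost all positive edge and loop weights. Indeed, $\det(A\otimes I+I\otimes A)$ is, up to rescaling, a rational function of the weights, and it is nonzero when the loops are heavy.

Together with Section 4, we obtain a dichotomy.

**Corollary 7.3** (The activation decides.) *Let $\phi$ be continuous and $C^\infty$ outside a finite set. Consider the matrix $A_n$ from Lemma 4.2 and $m=m'=1$.*

1. *If $\phi$ is not piecewise linear, GCNs of width 7 approximate the identity to any accuracy. GCNs of width 4 and depth $O(n^3+n^2\log\frac1\varepsilon)$ approximate $x\mapsto\|x\|_2^2\mathbf 1$ within $\varepsilon$.*
2. *If $\phi$ is piecewise linear, a GCN that approximates either map with error below $1/40$ has width $\Omega(1.4^{n/8})$, whatever its depth and weights.*

The second target also separates the two classes exponentially in total size.

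## 8 Conclusion

Whether rank collapse limits the expressivity of a deep GCN depends on its activation. With ReLU, it can force exponential width. With a curved activation, five additional channels are enough to match any wider GCN and, generically, any SKP of polynomial filters.

These are existence results. The constructed weights can be very large and must be specified precisely. We give no general bound on the depth at which Theorem 7.1 takes effect, and we do not treat signed or input-dependent aggregations. Our results are compatible with the optimization advantage of SKPs observed in [1]. They show that, with curved activations and a generic spectrum, any advantage of polynomial SKPs must lie in depth, conditioning or trainability.

## A Mathematical Details

### A.1 Basic Operations

**Finite differences.** With the convention $0^0=1$,

$$\sum_{i=0}^s(-1)^{s-i}\binom si i^e=\begin{cases}0,&0\le e<s,\\ s!,&e=s.\end{cases} \tag{3}$$

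**Polarization.** Every homogeneous polynomial of degree $s$ is a linear combination of $s$-th powers of linear forms. This is why $g_{[j]}$ is a formula when $g$ is a polynomial.

**Algebras of functions.** For a finite set $\Omega$, a unital subalgebra of $\mathbb R^\Omega$ consists of the vectors that are constant on the blocks of some partition. On a compact Hausdorff space, the Stone–Weierstrass theorem describes the closure of a unital algebra of continuous real functions. It consists of the continuous functions that agree at every pair of points the algebra does not separate.

**Limits.** Locally uniform convergence of continuous maps between finite-dimensional spaces is preserved under a fixed number of compositions.

### A.2 Proof of Proposition 4.1

On a constant input $c\mathbf 1$, all rows of $Z^{(l)}$ are equal. Call this row $f_l(c)$. The map $f_1$ is affine, and $f_{l+1}$ is an affine function of $\phi\circ f_l$. On an interval where $f_l$ is affine, each of its nonconstant coordinates meets each kink at most once. Hence $\phi\circ f_l$ has at most $(qd+1)^l$ affine pieces for $1\le l<T$.

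Exclude every $c$ that lies within $s|\lambda|^l$ of a breakpoint of $\phi\circ f_l$ for some such $l$. The excluded set has measure at most

$$\sum_{l\ge1}2s|\lambda|^l(qd+1)^l=\frac{2s\theta}{1-\theta}\le\theta<1.$$

Choose a remaining $c\in[-\frac12,\frac12]$. We claim that on the input $c\mathbf 1+su$, row $i$ of $Z^{(l)}$ equals $f_l(c+s\lambda^lu_i)$. This holds for $l=1$. The map $\phi\circ f_l$ is affine on $[c-s|\lambda|^l,c+s|\lambda|^l]$, and the rows of $A$ sum to one. Therefore

$$\sum_jA_{ij}\,\phi\big(f_l(c+s\lambda^lu_j)\big)=\phi\big(f_l(c+s\lambda^{l+1}u_i)\big),$$

which gives the induction step. Take $l=T$. ∎

### A.3 Proof of Lemma 4.2

Let $J$ be the $k\times k$ lower shift matrix and $B=I+J+J^3$. Let $H$ be the bipartite graph with biadjacency matrix $B$. It is connected, has $2k$ nodes and $3k-4$ edges, and has maximum degree three. Moreover, $\det\operatorname{Adj}(H)=\pm1$. The deficits $\Delta_i=3-\deg_H(i)$ sum to eight.

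Take four copies of $H$, with nodes $(i,a,b)$ for $a,b\in\{0,1\}$, and join $(i,0,b)$ to $(i,1,b)$. For each $i$, add $\Delta_i$ new nodes, each adjacent to the four copies of $i$. The resulting graph $G_n$ is connected and 4-regular, with $8k+8$ nodes.

Suppose that $A_nx=0$, and put $f_{\alpha\beta}(i)=\sum_{a,b}(-1)^{\alpha a+\beta b}x(i,a,b)$ for $\alpha,\beta\in\{0,1\}$. At each new node attached to $i$, the value of $x$ is $-f_{00}(i)$. The remaining equations become

$$\Big(\operatorname{Adj}(H)+(1+(-1)^\alpha)I-4\cdot\mathbf 1_{\{\alpha=\beta=0\}}\operatorname{diag}(\Delta)\Big)f_{\alpha\beta}=0.$$

Each of these matrices is congruent to $\operatorname{Adj}(H)$ modulo two and so has odd determinant. Thus $x=0$.

The equation $\omega^3+\omega^2+1=0$ has a real root $\omega<-1.4$. For $y_j=\omega^j$, we have $(By)_j=0$ whenever $j\ge4$. The least singular value of $B$ is therefore $O(1.4^{-k})$. It is an eigenvalue $\mu$ of $\operatorname{Adj}(H)$, say with eigenvector $f$. The vector $(-1)^af(i)$, extended by zero to the new nodes, is an eigenvector of $A_n$ with eigenvalue $\mu/5$. ∎

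### A.4 Proof of Lemma 5.1

For $R_t=A^tY_t$, we have $R_1=AXW$, and (2) becomes

$$R_{t+1}=AR_tM+A\,\phi(R_tw+b\mathbf 1)\,\beta^T.$$

Choose $b_0$ in the interval of smoothness with $\phi'(b_0)\ne0$. Use the $r+2$ pre-activation columns

$$Z^{(t)}=[\,b_0+\eta R_t,\ \ b_0\mathbf 1,\ \ R_tw+b\mathbf 1\,].$$

The columns of $\big(\phi(b_0+\eta R_t)-\phi(b_0)\big)/(\eta\phi'(b_0))$ are linear combinations of the columns of $\phi(Z^{(t)})$. As $\eta\to0$, this matrix converges locally uniformly to $R_t$. Substitute it for $R_t$ in the term $AR_tM$. Each resulting layer has the form (1), and the output converges uniformly as $\eta\to0$. ∎

### A.5 Proof of Theorem 5.2

Expanding in eigenspaces gives

$$Q_{t,e}(y)=\sum_{\lambda_0,\dots,\lambda_e\in\Lambda}\Big(\frac{\lambda_1\cdots\lambda_e}{\lambda_0}\Big)^t\,\Pi_{\lambda_0}\big(\Pi_{\lambda_1}y\odot\dots\odot\Pi_{\lambda_e}y\big),$$

where an empty entrywise product is $\mathbf 1$. Let $\Theta$ be the set of ratios that occur for $0\le e\le s$. They are nonzero, and $|\Theta|\le(s+1)|\Lambda|^{s+1}$.

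For any block $\mathcal I$ of $|\Theta|$ consecutive times, the matrix $(\theta^t)_{\theta\in\Theta,\,t\in\mathcal I}$ is a Vandermonde matrix with rescaled rows, and is invertible. Choose $\beta_t$ such that $\sum_{t\in\mathcal I}\beta_t\theta^t=\theta^j$ for all $\theta\in\Theta$. Then

$$\sum_{t\in\mathcal I}\beta_tQ_{t,e}=Q_{j,e}\qquad(0\le e\le s).$$

By the assumption on $\phi$, there is a point $b$ in its interval of smoothness with $\phi^{(s)}(b)\ne0$. The steps in $\mathcal I$ can add to $c$ any multiple of

$$\sum_{t\in\mathcal I}\beta_tA^{-t}\phi(b\mathbf 1+hA^ta)=\sum_{e=0}^s\frac{\phi^{(e)}(b)}{e!}h^eQ_{j,e}(a)+O(|h|^{s+1}),$$

without changing any other register. The remainder is uniform on bounded sets of $a$, and the polynomial part is the same for every block.

Use $s+1$ consecutive blocks. In block $i=0,\dots,s$, take $h=i\eta$ and the multiplier

$$\frac{\alpha(-1)^{s-i}\binom si}{\eta^s\phi^{(s)}(b)}.$$

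By (3), the total added to $c$ is $\alpha Q_{j,s}(a)+O(\eta)$. Let $\eta\to0$. ∎

### A.6 Proof of Proposition 5.3

If every $A$ is invertible, then for $s\ge3$,

$$Q_{j,s}(y)=\tfrac14Q_{j,2}\big(y+Q_{j,s-1}(y)\big)-\tfrac14Q_{j,2}\big(y-Q_{j,s-1}(y)\big).$$

In that case we first rewrite $f$ using only $s\le2$. In either case, Theorem 5.2 now applies to every operation in $f$.

We prove the claim for all updates $c\leftarrow c+\alpha f$ by induction on the shape. A variable needs one linear step. A linear combination is added term by term.

Let $f=Q_{j,s}(f')$. For $i=0,\dots,s$, perform

$$c\leftarrow c+\frac{\alpha}{s!}(-1)^{s-i}\binom siQ_{j,s}(a),\qquad\text{then}\qquad a\leftarrow a+f'.$$

Finish with $a\leftarrow a-(s+1)f'$. The updates of $a$ are available by induction, with the roles of $a$ and $c$ exchanged, and they leave $c$ unchanged.

Let $a_0$ be the initial content of $a$, which is restored at the end. The map $i\mapsto Q_{j,s}(a_0+if')$ is a polynomial of degree at most $s$, and its coefficient of $i^s$ is $Q_{j,s}(f')$. By (3), exactly $\alpha f$ has been added to $c$. The resulting bound on the cost involves neither the real coefficients nor the indices $j$. ∎

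### A.7 Proof of Proposition 5.4

**Part 1.** Let $\Omega$ be the disjoint union of the node sets of the pairs in $S$, and let $A$ act blockwise on $\mathbb R^\Omega$. The values of formulas on $S$ form a subspace $U$ of the range of $A$.

Let $\mathcal P_j$ be the unital algebra generated by $A^jU$. Formulas are closed under $g_{[j]}$ for polynomial $g$, so $A^{-j}\mathcal P_j\subseteq U$. Applying $A^j$ gives $\Pi\mathcal P_j\subseteq A^jU$. Conversely, $A^jU$ lies in $\mathcal P_j$ and is fixed by $\Pi$. Hence

$$A^jU=\Pi\mathcal P_j.$$

There are only finitely many partitions of $\Omega$, so two of the spaces $A^jU$ coincide. Since $A$ is invertible on its range, $A^eU=U$ for some $e\ge1$.

For real $\lambda$, the number $\lambda^{2e}$ determines $\lambda^2$. Thus $A^2$ is a polynomial in $A^{2e}$, and $q(A^2)U\subseteq U$.

**Part 2.** Closure under $g_{[j]}$ follows by approximating $g$ with polynomials on a compact set.

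For the other claim, it suffices to consider $f\in\mathcal G$. Regard signals as real functions of a pair and a node. Apply Part 1 to sets of at most two pairs. It shows that $q(A^2)f$ agrees at any two points that $\mathcal G$ does not separate. By Stone–Weierstrass, $q(A^2)f$ is a uniform limit of functions $g(f_1,\dots,f_e)$ with polynomial $g$ and $f_i\in\mathcal G$. Applying $\Pi$ fixes the limit and turns these functions into the formulas $g_{[0]}(f_1,\dots,f_e)$. ∎

### A.8 Proof of Lemma 6.1

Let $p_0$ be a polynomial with $p_0(e)=e$ and $p_0'(e)=0$ for all $e\in E$. Put

$$w(t)=\prod_{e\in E}(t-e),\qquad M=1+\max_{e\in E}|e|,\qquad R=\max\Big\{R_0,\ (M+1)\max_{A\in\mathcal F}\|\Pi\|\Big\}.$$

Let $\bar p_0$ be $p_0$ clipped to $[-M,M]$. The two functions agree near $E$, so $(\bar p_0-p_0)/w^2$ extends continuously. Approximate it on $[-R,R]$ by a polynomial $p_1$, closely enough that $p=p_0+w^2p_1$ satisfies $|p|\le M+1$ there. We still have $p(e)=e$ and $p'(e)=0$ on $E$.

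The formula $C(z)=\Pi p(z)$ maps the ball of radius $R$ into itself. By Taylor's theorem, there is $K\ge1$ such that, on this ball,

$$\|C(z)-z_*\|=\|\Pi(p(z)-p(z_*))\|\le K\|z-z_*\|^2.$$

Take $\delta=1/(2K)$. Any $z$ within $\delta$ of $z_*$ lies in the ball, and induction gives $K\|C^k(z)-z_*\|\le2^{-2^k}$. ∎

### A.9 Proof of Theorem 6.2

Let $\mathcal K$ be the compact set of pairs $(A,z)$ with $z\in V$ and $\|z\|\le R_0$. We take $\overline{\mathcal G}$ on this set, with one variable. Put

$$\varepsilon_1=\frac{\varepsilon}{3\max_A\|\Pi\|},\qquad \kappa=\frac1{\min_{\lambda\in\Lambda}|\lambda|},\qquad k=\lceil2\log_2T\rceil.$$

Then $2^{-2^k}\le2^{-T^2}$. Below, $K$ denotes constants that do not depend on $T$, and $T$ is sufficiently large.

**Step 1: a local solution.** Fix $(A_0,z_0)\in\mathcal K$, and let $E$ be the set of entries of $z_0$. Let $S$ be the finite set of pairs in $\mathcal K$ whose signals have all entries in $E$. Take $C$ and $\delta$ from Lemma 6.1, and decrease $\delta$ so that $\delta\|A^L\|\le\varepsilon_1/2$ for all $A$. Let $O\subseteq\mathcal K$ consist of the pairs $(A,z)$ with $\|z-z_*\|<\delta$ for some $(A,z_*)\in S$.

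For $\nu\in\{\lambda^2:\lambda\in\Lambda\}$, let $P_\nu$ be the spectral projection of $A^2$. It is a polynomial in $A^2$, with one polynomial serving the whole family. Proposition 5.4 gives a formula $f_\nu$ with $f_\nu(z)=P_\nu z$ on $S$. Define

$$\zeta=\sum_\nu\nu^{(L-T)/2}f_\nu\big(C^k(z)\big).$$

Since $T-L$ is even, $A^T\sum_\nu\nu^{(L-T)/2}P_\nu=A^L$. The coefficients are at most $\kappa^T$. The iterates of $C$ stay in a fixed ball, on which each $f_\nu$ is bounded and Lipschitz. Therefore

$$\begin{aligned}\|A^T\zeta\|&\le K\kappa^T&&\text{on }\mathcal K,\\ \|A^T\zeta-A^Lz\|&\le\varepsilon_1/2+K\kappa^T2^{-T^2}\le\varepsilon_1&&\text{on }O.\end{aligned} \tag{4}$$

**Step 2: a gate.** Put $w(t)=\prod_{e\in E}(t-e)$ and $D(z)=\sum_i\pi_i\,w(z_i)^2$. The function $D$ vanishes exactly on $S$. By compactness, there is $\tau>0$ with $D\ge\tau$ on $\mathcal K\setminus O$. The set $O'=\{D<\tau/2\}$ is an open neighborhood of $(A_0,z_0)$ contained in $O$.

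The vector $v=\Pi_1\mathbf 1$ is a formula, since it is a linear combination of the vectors $A^j\mathbf 1=Q_{-j,0}(z)$. As $-1\notin\Lambda$, we have $P_1=\Pi_1$. Proposition 5.4 then gives

$$Dv=P_1\Pi\,w(z)^{\odot2}\in\overline{\mathcal G}.$$

The entries of $v$ are bounded away from zero. For any finitely many functions $D_1,\dots,D_J$ of this kind and any continuous $\chi$, the signal $\chi(D_1,\dots,D_J)v$ is therefore a continuous entrywise function of $D_1v,\dots,D_Jv,v$. It is also fixed by $\Pi$. Hence

$$\chi(D_1,\dots,D_J)\,v\in\overline{\mathcal G}. \tag{5}$$

Apply Lemma 6.1 to the set consisting of zero and all entries of the vectors $v$, with initial radius $1+\max_A\|v\|$. Call the results $C_0$ and $\delta_0$. Choose a continuous $\chi:\mathbb R\to[0,1]$ that equals one up to $\tau/2$ and zero from $\tau$ on. By (5), some formula $\sigma$ is within $\delta_0$ of $\chi(D)v$ on $\mathcal K$. Set $\gamma=C_0^k(\sigma(z))$. Since $A^Tv=v$,

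$$\begin{aligned}\|A^T\gamma\|&\le K&&\text{on }\mathcal K,\\ \|A^T\gamma\|&\le K2^{-T^2}&&\text{on }\mathcal K\setminus O,\\ \|A^T\gamma-v\|&\le K2^{-T^2}&&\text{on }O'.\end{aligned} \tag{6}$$

Consider $H=(A^T\gamma)\odot(A^T\zeta)/v$. On $O$, both factors are bounded by (4) and (6). Outside $O$, their product is at most $K\kappa^T2^{-T^2}$. Consequently,

$$\|H\|\le K\ \text{ on }\mathcal K,\qquad\|H-A^Lz\|\le2\varepsilon_1\ \text{ on }O'. \tag{7}$$

**Step 3: gluing.** The sets $O'$ do not depend on $T$. Choose a finite subcover $O'_1,\dots,O'_J$ of $\mathcal K$, and index the associated objects by $i$. The functions

$$\rho_i=\frac{(\tau_i/2-D_i)_+}{\sum_j(\tau_j/2-D_j)_+}$$

are nonnegative and sum to one, and $\rho_i$ vanishes outside $O_i'$. Their denominator is bounded away from zero on $\mathcal K$, so (5) gives $\rho_iv\in\overline{\mathcal G}$.

Choose formulas $y_i$ within $\varepsilon_2$ of $\rho_iv$. Then $\|(A^Ty_i)/v-\rho_i\mathbf 1\|\le K\varepsilon_2$ for all $T$. For a sufficiently small $\varepsilon_2$, independent of $T$, (7) yields

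$$\Big\|\sum_{i=1}^J\frac{A^Ty_i}{v}\odot H_i-A^Lz\Big\|\le3\varepsilon_1. \tag{8}$$

Let $p$ be a polynomial with $p(t)=t^{-2}$ at all entries of the vectors $v$. Put $g(t_1,t_2,t_3,t_4)=t_1t_2t_3\,p(t_4)$ and

$$z'=\sum_{i=1}^Jg_{[T]}\big(y_i(z),\gamma_i,\zeta_i,v\big). \tag{9}$$

Then $A^Tz'$ is the image under $\Pi$ of the sum in (8). Since $\Pi$ fixes $A^Lz$, we obtain $\|A^Tz'-A^Lz\|\le\varepsilon$.

**Step 4: cost.** We use registers for $z$, $\gamma$ and $\zeta$, an accumulator $o$, and a temporary register $a$. First clear $o$. To assign the value of a formula to $\gamma$ or $\zeta$, clear $a$, add the formula to $a$ while borrowing $o$, and copy the result.

For each $i$, computing $\gamma_i$ and $\zeta_i$ takes $2k+2$ such assignments. We then add the $i$-th term of (9) to $o$ while borrowing $a$. At the end, copy $o$ to the first register.

Only finitely many shapes occur, and none of them depends on $T$. By Proposition 5.3, the total cost is $O(Jk)=O(\log T)$. ∎

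### A.10 Proof of Theorem 7.1

Take $\overline{\mathcal G}$ on the compact set of pairs $(A,\Pi X)$. Let $\psi$ be the activation of $F$, and write its filters as $p_i(A)=Aq_i(A^2)$. Layer $l$ of $F$ has the form $A^lY^{(l)}+\mathbf 1b^T$. Suppressing the layer indices of the parameters, we have

$$Y^{(1)}=\sum_iq_i(A^2)\,\Pi XW_i,\qquad Y^{(l+1)}=\sum_iq_i(A^2)\,A^{-l}\psi\big(A^lY^{(l)}+\mathbf 1b^T\big)W_i.$$

By Proposition 5.4 and induction,

$$F=A^LY+\mathbf 1b^T,\qquad\text{with all columns of }Y\text{ in }\overline{\mathcal G}. \tag{10}$$

The rest of the proof uses only (10). Choose formulas $f=(f_1,\dots,f_{m'})$ with $\|A^L(f-Y)\|\le\varepsilon/3$, and let $R_0$ bound their values.

Use $r=m+m'+3$ registers. Initially, the first $m$ contain $\Pi X$ and the others are zero. Proposition 5.3 writes $f$ into the next $m'$ registers, at a cost independent of $T$. The other $m+3\ge4$ registers are now free. Use them to apply Theorem 6.2 to each column of $f$ in turn, with accuracy $\varepsilon/3$. The resulting columns $f'$ satisfy

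$$\|A^Tf'+\mathbf 1b^T-F\|\le2\varepsilon/3.$$

The total cost is $O(\log T)$, which is at most $T-1$ for large $T$. Pad with steps that do nothing. By the definition of cost and Lemma 5.1, a GCN of depth $T$ and width $r+2=m+m'+5$ approximates $A^Tf'+\mathbf 1b^T$ within $\varepsilon/3$. ∎

### A.11 Proof of Corollary 7.2

Uniform limits of GCNs are continuous and respect color refinement.

For the converse, the spectral condition implies that $\Pi=I$ and that $A$ and $A^{-1}$ are polynomials in $A^2$. By Proposition 5.4, $\overline{\mathcal G}$ is a closed unital algebra that is invariant under $A$ and $A^{-1}$.

Restrict this algebra to the disjoint union of the nodes of two inputs. The restriction consists of the vectors that are constant on the blocks of a partition. It contains the feature columns and is invariant under $A$. Nodes in one block therefore have equal features and equal total weight into each block. By induction, they have equal colors in all rounds.

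A continuous $F$ that respects color refinement thus agrees at all points that $\overline{\mathcal G}$ does not separate. By Stone–Weierstrass, its columns lie in $\overline{\mathcal G}$. So (10) holds with $Y=A^{-L}F$ and $b=0$ for both $L=1$ and $L=2$. The proof of Theorem 7.1 now applies to both parities of $T$. ∎

### A.12 Proof of Corollary 7.3

**Part 1.** The activation is smooth and non-affine on some interval. As $A_n$ is invertible, it is curved. Theorem 7.1, applied to $X\mapsto A_n^{-1}A_nX$, gives width 7.

For the second target, use two registers $a=x$ and $c=0$. By Theorem 5.2, the update $c\leftarrow c+nQ_{0,2}(a)$ has cost $O(n^3)$. By Lemma 5.1, GCNs of width 4 approximate $nA_n^T(x^{\odot2})$ at every depth $T$ above this cost.

The Laplacian of a connected graph on $n$ nodes has spectral gap at least $n^{-2}$. To see this, note that a unit vector orthogonal to $\mathbf 1$ has two entries differing by at least $n^{-1/2}$, and apply Cauchy–Schwarz along a path between them. All eigenvalues of $A_n$ other than one therefore lie in $[-\frac35,\,1-\frac1{5n^2}]$. Hence

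$$\big\|nA_n^T(x^{\odot2})-\|x\|_2^2\mathbf 1\big\|\le n^{3/2}\Big(1-\frac1{5n^2}\Big)^T,$$

which gives the stated depth.

**Part 2.** Let $\lambda$ be the eigenvalue from Lemma 4.2. Its eigenvector $u$ is orthogonal to $\mathbf 1$. Normalize it so that $\|u\|=u_i=1$ for some node $i$.

Suppose that $(qd+1)|\lambda|\le\frac12$, and apply Proposition 4.1 with $s=\frac14$. Node $i$ has the same output on $c\mathbf 1+su$ and on $(c+s\lambda^T)\mathbf 1$. Both inputs lie in $[-1,1]^n$.

The values of the identity at node $i$ differ by at least $s(1-|\lambda|)\ge\frac18$. For large $n$, the squared Euclidean norms differ by at least

$$s^2\|u\|_2^2-2ns|\lambda|\ge\frac1{16}-\frac{n|\lambda|}2\ge\frac1{20}.$$

For either target, the error on one of the two inputs is at least $1/40$. A smaller error therefore requires $qd+1>1/(2|\lambda|)=\Omega(1.4^{n/8})$. ∎
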